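\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\title{Exact Safety Regions for Clipped Off-policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep reinforcement learning agents use clipped importance ratios to correct for the lag between their behavior and target policies. With function approximation such updates can diverge. We determine exactly where this begins. For a family that includes V-trace, Retrace, Tree Backup, $Q^\pi(\lambda)$ and importance sampling, we give a necessary and sufficient condition for the expected update to be free of instability on every MDP and with every set of linear features. The condition involves only the discount and the probabilities and weights of the actions. It shows that clipping can be the cause of divergence. Unclipped TD learning tolerates a lag of order $\sqrt{1-\gamma}$, while Retrace and V-trace with full traces tolerate only order $1-\gamma$. The same loss occurs for V-trace with any fixed number $n\ge2$ of steps and for clipped emphatic traces, and we find the sharp constants. We then derive an emphasis that is computed from the current state alone and restores the square-root tolerance. No emphasis of this kind does better. It gives a forward view V-trace algorithm with bounded weights that is stable for every pair of policies, and that changes the V-trace target only when the lag is large.
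\end{abstract}

A learner in a distributed agent receives data from policies that differ from the one it evaluates. The usual corrections are V-trace \citep{espeholt} and Retrace \citep{munos}, which clip importance ratios at one. Both converge in the tabular case. With linear function approximation both can diverge \citep{touati,jiang}, as can one-step off-policy TD learning \citep{baird}. The known examples use very different policies, so they do not tell us whether these methods are reliable at the small lags for which V-trace was designed.

\citet{jiang} took up this question in two ways. They argued that $n$-step TD learning has a \emph{safety region}, in which the two policies have nearby stationary distributions. The size of this region depends on the MDP. They also extended emphatic TD \citep{sutton2016} to $n$-step and V-trace targets. Their best Atari agent clips the ratios both in the target and in the emphatic trace, and has no stability guarantee.

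In this paper we compute the safety region itself. A method is safe for all environments and features exactly when a scalar inequality, written down separately in each state, has a solution common to all states. The inequality has two terms. One is the familiar effect of distribution shift. The other measures how unevenly the trace is cut. For small lags and long traces the second term dominates, and it can cause divergence even if actions have no effect on the state. Unlike the first, it can be controlled by an emphasis that has no memory.

Sec.~\ref{sec:back} gives the background. Sec.~\ref{sec:crit} proves the criterion, and Sec.~\ref{sec:lag} and \ref{sec:windows} compute how much lag the standard algorithms tolerate. Sec.~\ref{sec:method} derives the new emphasis. Sec.~\ref{sec:example} shows the instability on a two-state MDP. The remaining proofs are in the supplementary material.

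\section{Background}\label{sec:back}

We consider finite MDPs with discount $\gamma\in(0,1)$, a target policy $\pi$ and a behavior policy $\mu$. Action sets may depend on the state. The behavior policy gives every action positive probability and induces an irreducible chain with stationary distribution $d_\mu$. We write $\rho=\pi/\mu$, and $\E_\mu$ for the average over the action in one state. Throughout,
\[
h\doteq1-\gamma,\qquad g\doteq1-\gamma^2,\qquad r\doteq\sqrt g/\gamma .
\]
Value estimates are linear in features $\phi$, which form the rows of a matrix $\Phi$.

\subsection{Per-decision traces}

A \emph{state-value method} assigns to each state an emphasis $M>0$, a trace parameter $\lambda\in[0,1]$ and action weights $b(a)\ge0$. We put
\[
\nu\doteq\E_\mu b,\qquad m\doteq\E_\mu b^2,
\]
and assume $0<\nu\le1$. With $\delta_t=R_{t+1}+\gamma V_\theta(S_{t+1})-V_\theta(S_t)$, the update is
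\begin{equation}\label{eq:V}
\e_t=\gamma\lambda_tb_{t-1}\e_{t-1}+M_t\phi(S_t),\qquad \theta_{t+1}=\theta_t+\alpha b_t\delta_t\e_t .
\end{equation}
Its tabular fixed point $v_*$ is the value function of the policy $\bar\pi=\mu b/\nu$. Importance sampling (IS) uses $b=\rho$. V-trace with equal clipping thresholds uses $b=\min(\bar\rho,\rho)$. When we name V-trace below, we mean the usual choice $\bar\rho=1$.

An \emph{action-value method} assigns to each state and action an emphasis $M>0$ and a coefficient $c\ge0$, with $\E_\mu c\le1$. With $\delta_t=R_{t+1}+\gamma\sum_a\pi(a|S_{t+1})Q_\theta(S_{t+1},a)-Q_\theta(S_t,A_t)$, the update is
\begin{equation}\label{eq:Qup}
\e_t=\gamma c_t\e_{t-1}+M_t\phi(S_t,A_t),\qquad \theta_{t+1}=\theta_t+\alpha\delta_t\e_t .
\end{equation}
Its tabular fixed point is $v_*=q_\pi$. For $M\equiv1$ these are the operators of \citet{munos}. They include Retrace ($c=\lambda\min(1,\rho)$), Tree Backup \citep[$c=\lambda\pi$;][]{precup} and $Q^\pi(\lambda)$ \citep[$c=\lambda$;][]{harutyunyan}. Unless an emphasis is mentioned, $M\equiv1$.

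The \emph{profile} of a state is its action set, together with $\pi$, $\mu$ and the weights of the method at that state. It contains no information about transitions, rewards or features.

\subsection{Key matrices and safety}

For a function $v$ of the state (or the state and action), let $v_t$ be its value at time $t$, and let $e_t$ be the scalar trace obtained by using $v$ in place of $\phi$. The stationary trace is a series that converges in $L^1$, because $\gamma\nu$ and $\gamma\E_\mu c$ are at most $\gamma$. The expected update in steady state is $-\Phi^\top K(\Phi\theta-v_*)$. The \emph{key matrix} $K$ is defined, for the two kinds of method, by
\[
v^\top Kx=\E[e_tb_t(x_t-\gamma x_{t+1})]\qquad\text{and}\qquad v^\top Kx=\E[e_t(x_t-\gamma\rho_{t+1}x_{t+1})].
\]
Let $\Q(v)\doteq v^\top Kv$. If $\Q$ is positive definite, the update is stable in the sense of \citet{sutton2016} for every full rank $\Phi$. If $\Q(v)<0$, the expected update diverges with the single feature $v$. When the traces are bounded, so does the sampled update. Indeed, with zero rewards it reads $\theta_{t+1}=(1-\alpha a_t)\theta_t$, where $a_t$ is bounded and has time average $\Q(v)$. For small constant $\alpha$ and $\theta_0\neq0$, it follows that $|\theta_t|$ grows exponentially almost surely.

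We call a set of profiles \emph{safe} if $\Q\ge0$ on every MDP whose profiles belong to it. The policies have \emph{lag} at most $\eps$ if $|\rho-1|\le\eps$ everywhere. The \emph{safe lag} $\eps^*$ of a method is the supremum of the $\eps\in[0,1]$ such that $\Q\ge0$ on every MDP with lag at most $\eps$.

Earlier conditions for stability are sufficient ones. \citet{bertsekas} showed that the one-step projected operator contracts if the behavior explores with probability below $1-\gamma^2$. The conditions of \citet{kolter} and \citet{lim} depend on the features or on the MDP. In the other direction, a state-dependent $\lambda$ can destabilize on-policy TD learning \citep{ghiassian}. Clipping creates this effect implicitly, and it is the mechanism behind our V-trace examples.

\subsection{$n$-step targets and emphatic traces}

The $n$-step forward view update at time $t$ is
\[
\alpha\,\phi(S_t)\sum_{i=0}^{n-1}\gamma^i\,b_t\cdots b_{t+i}\,\delta_{t+i}.
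\]
Following \citet{jiang}, the \emph{fixed} scheme uses the same $n$ at all times. The \emph{mixed} scheme bootstraps at the end of a window of length $n$, so its key matrix is the average of the $k$-step matrices for $k=1,\dots,n$. The emphatic algorithms of \citet{jiang} for the fixed scheme multiply the update by
\begin{equation}\label{eq:netd}
F_t=1+\gamma^n\,\tilde\rho_{t-n}\cdots\tilde\rho_{t-1}F_{t-n}.
\end{equation}
Here $\tilde\rho=\rho$ for NETD, $\tilde\rho=\min(1,\rho)$ for Clip-NETD, and $\tilde\rho=\bar\pi/\mu$ for NEVtrace. We define $\Q$ and $\eps^*$ for these updates in the same way as above. Other ways to limit the variance of an emphatic trace discount it \citep{hallak}, truncate it \citep{zhang} or restart it \citep{guan}. All of them keep products of past ratios.

\section{The Safety Region}

\subsection{An exact criterion}\label{sec:crit}

\begin{theorem}\label{thm:main}
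A nonempty set of state-value profiles is safe if and only if there is one number $p\ge0$ such that every profile in the set satisfies
\begin{equation}\label{eq:critV}
m(pM)^2-2(\nu-\gamma^2\lambda m)\,pM+\gamma^2(1-\lambda\nu)^2\le0 .
\end{equation}
A nonempty set of action-value profiles is safe if and only if there is one number $p\ge0$ such that every profile in the set satisfies
\begin{equation}\label{eq:critQ}
p\max_aM(a)\le2\qquad\text{and}\qquad
\gamma^2\,\E_\mu\!\left[\frac{(\rho-c)^2+2pM\rho c}{M(2-pM)}\right]\le p ,
\end{equation}
where $0/0=0$ and $x/0=\infty$ for $x>0$.
\end{theorem}

\begin{proof}
\emph{Step 1: a one-step inequality.} Define the \emph{carry} $z_t$ and a second variable $y_t$ by
\begin{align*}
z_t&=b_{t-1}e_{t-1},& y_t&=\nu_te_t-\gamma z_t&&\text{for state values},\\
z_t&=e_{t-1},& y_t&=e_t-\gamma\rho_tz_t&&\text{for action values}.
\end{align*}
In the definition of $K$, shift the bootstrap term back by one step and, for state values, average $b_t$ in the other term. This gives
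\begin{equation}\label{eq:shift}
v^\top Kx=\E[x_ty_t].
\end{equation}
Consider one step with profile $\xi$, incoming carry $z$ and feature value $v$. For action values, $v$ has one entry per action. Let $z_+$ be the outgoing carry, and put $J_\xi(p;z,v)\doteq\E_\mu[pz_+^2-2vy]$. Substituting $e=\gamma\lambda z+Mv$ or $e=\gamma cz+Mv$ gives, respectively,
\begin{align*}
J_\xi&=-M(2\nu-pMm)v^2+2\gamma(1-\lambda\nu+pM\lambda m)zv+p\gamma^2\lambda^2mz^2,\\
J_\xi&=\E_\mu\big[-M(2-pM)v^2+2\gamma(\rho-c+pMc)zv+p\gamma^2c^2z^2\big].
\end{align*}
We claim that \eqref{eq:critV} and \eqref{eq:critQ} are each equivalent to
\begin{equation}\label{eq:diss}
J_\xi(p;z,v)\le pz^2\qquad\text{for all }z,v .
\end{equation}
For state values, \eqref{eq:diss} forces $pMm<2\nu$, since at equality the coefficient of $zv$ is $2\gamma(1+\lambda\nu)\ne0$. Inequality \eqref{eq:critV} forces the same, since it says $\gamma^2[(1-\lambda\nu)^2+2pM\lambda m]\le pM(2\nu-pMm)$ and the bracket is positive for $p>0$. The left side of \eqref{eq:critV} is a quarter of the discriminant of $J_\xi-pz^2$, which proves the claim. For action values, maximize over each $v(a)$ separately. When $pM\le2$, the supremum of $J_\xi(p;1,v)$ is the left side of the second inequality in \eqref{eq:critQ}, and otherwise it is infinite.

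\emph{Step 2: sufficiency.} Start the chain in $d_\mu$ with $z_0=0$. Summing \eqref{eq:diss} along the trajectory gives
\[
2\sum_{t<T}\E[v_ty_t]\ \ge\ p\,\E z_T^2\ \ge\ 0 .
\]
By \eqref{eq:shift}, $\E[v_ty_t]\to\Q(v)$. Hence $\Q(v)\ge0$.

\emph{Step 3: necessity.} Suppose the set is safe. A \emph{plan} is a finite list $(\xi_1,v^1),\dots,(\xi_k,v^k)$ of profiles from the set and feature values. To run it, use at stage $j$ the profile $\xi_j$ and the feature value $zv^j$, where $z$ is the current carry. The \emph{gain} of the plan is $q=-2\E\sum_jv_jy_j$ when the initial carry is $1$. From initial carry $z$ the same quantity is $qz^2$. So if one stage $(\xi,v)$ with incoming carry $z$ is placed before the plan, the total is $J_\xi(q;z,v)$.

We first show that
\begin{equation}\label{eq:root}
J_\xi(q;0,v)\le0\qquad\text{for every $\xi$, every $v$ and every gain $q$}.
\end{equation}
Build an MDP from a tree. The root has profile $\xi$, the nodes at depth $j\le k$ have profile $\xi_j$, and each action at depth below $k$ leads to its own child. Starting from carry $0$ at the root, the carry at a node is determined by the node. We can therefore give the root the feature value $v$, and every other node the value that the plan uses there. All actions at depth $k$ lead into a corridor of $L$ states with profile $\xi$ and feature value zero, which ends at the root.

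The behavior chain is irreducible and returns to the root every $k+1+L$ steps. Each step satisfies $\E_\mu|z_+|\le\gamma|z|+C$, with $C$ independent of $L$, and in the corridor $\E_\mu|z_+|\le\gamma|z|$. So the stationary carry at the root has mean absolute value $O(\gamma^L)$. Given this carry, the expected sum of $v_ty_t$ over the tree is an affine function of it that does not depend on $L$. Therefore
\[
2(k+1+L)\,\Q=-J_\xi(q;0,v)+O(\gamma^L).
\]
Safety gives $\Q\ge0$, and letting $L\to\infty$ proves \eqref{eq:root}.

Now let $p$ be the supremum of all gains. The empty plan shows $p\ge0$. For $v\ne0$ we have $J_\xi(q;0,v)>0$ when $q$ is large, so \eqref{eq:root} shows $p<\infty$. Also $J_\xi(q;1,v)$ is the gain of a longer plan, so it is at most $p$. Letting $q\to p$ gives $J_\xi(p;1,v)\le p$ and $J_\xi(p;0,v)\le0$. By homogeneity this is \eqref{eq:diss}.
\end{proof}

The function $pz^2$ is a storage function, and Step 3 adapts the available storage construction of \citet{willems}. The unstable chains in this paper are periodic. A small self-loop makes them aperiodic, and $\Q$ stays negative by continuity.

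For an action-value method without emphasis, \eqref{eq:critQ} is equivalent to
\begin{equation}\label{eq:Q1}
p^2-2p\,(1-\gamma^2\E_\mu[\rho c])+\gamma^2\E_\mu(\rho-c)^2\le0 .
\end{equation}
Substituting $u=1-p$, such a method is safe exactly when one $u\in(-1,1]$ satisfies, in every state,
\begin{equation}\label{eq:nice}
\E_\mu(c-u\rho)^2\ \le\ (1-u^2)\,\big(\gamma^{-2}-\E_\mu\rho^2\big).
\end{equation}
In the tabular case any $c\in[0,\rho]$ will do \citep{munos}. With features, $c$ must be close to \emph{the same multiple} of $\rho$ everywhere. The last factor in \eqref{eq:nice} is the tolerance left over by distribution shift.

If the inequalities of Theorem~\ref{thm:main} are strict, then $J_\xi-pz^2$ is negative definite in $(z,v)$. We say that a set of profiles has \emph{margin} $\eta>0$ if, for one $p\ge0$ and all its profiles,
\begin{equation}\label{eq:margin}
J_\xi(p;z,v)\le pz^2-2\eta\,(z^2+\E_\mu v^2).
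\end{equation}
A margin also controls the fixed point, with no assumption on coverage or mixing. Let $\|\cdot\|_\mu$ be the $L^2$ norm under the stationary behavior distribution.

\begin{proposition}\label{prop:fp}
Suppose the profiles have margin $\eta$ and satisfy $\E_\mu y^2\le B^2(z^2+\E_\mu v^2)$ for all $z,v$. Then $\Q(v)\ge\eta\|v\|_\mu^2$ on every MDP with these profiles. For every full rank $\Phi$, the fixed point $\theta^*$ satisfies
\[
\|\Phi\theta^*-v_*\|_\mu\le(1+B/\eta)\min_\theta\|\Phi\theta-v_*\|_\mu .
\]
\end{proposition}

\begin{proof}
Step 2 with \eqref{eq:margin} and Fatou's lemma give $\Q(v)\ge\eta N^2$, where $N^2=\E[z_t^2+v_t^2]$ in steady state. Take $v=\Phi(\theta^*-\theta)$ and $x=v_*-\Phi\theta$. The fixed point equation gives $\Q(v)=v^\top Kx$, which is at most $BN\|x\|_\mu$ by \eqref{eq:shift}. So $\|v\|_\mu\le N\le B\|x\|_\mu/\eta$.
\end{proof}

\subsection{How much lag is safe}\label{sec:lag}

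\begin{corollary}\label{cor:lag}
Let $\gamma\ge0.96$. The safe lag is
\begin{enumerate}
\item[(a)] $r$ for TD($\lambda$) with unclipped IS and any constant $\lambda<1$;
\item[(b)] $8g/(\gamma^2+8g)$ for V-trace with $\lambda=1$;
\item[(c)] $4g/(1+4g)$ for Retrace with $\lambda=1$;
\item[(d)] $r\sqrt{1-\gamma^2\lambda^2}$ for $Q^\pi(\lambda)$;
\item[(e)] $\big(4\sqrt{1-\lambda^2}/(2-\lambda^2)+o(1)\big)\sqrt g$ as $\gamma\to1$, for V-trace with a fixed $\lambda<1$.
\end{enumerate}
\end{corollary}

The proof is in App.~\ref{app:lag}. The gap between (a) and (b) has a simple source. A lag $\eps$ raises $\E_\mu\rho^2$ by at most $\eps^2$, but it can lower the mean of the clipped ratio by $\eps/2$. Each of these competes with $1-\gamma$.

\subsection{Finite windows and clipped emphases}\label{sec:windows}

Deep agents use short forward view targets, and one might expect these to avoid the loss. In the fixed scheme, two steps already incur all of it. Let
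\[
s_n\doteq\max_{1\le k\le n}\big(\sqrt{k/n}-k/n\big).
\]
For $n\ge2$ we have $16\le4/s_n<20$, because some $k/n$ lies in $[1/4,1/2]$.

\begin{theorem}\label{thm:n}
Unclipped $n$-step TD learning without emphasis has safe lag at least $\min(1,r)$, for every $n$ and in both schemes. With clipping, the following hold.
\begin{enumerate}
\item[(a)] For each $n\ge2$, V-trace in the fixed scheme has $\eps^*=(4/s_n+o(1))\,h$ as $\gamma\to1$. The upper bound is attained on an $n$-state cycle whose transitions do not depend on the action. It remains valid when the update is weighted by NETD, Clip-NETD or NEVtrace.
\item[(b)] There is an absolute constant $C$ such that V-trace in the mixed scheme has $\sqrt{h/(2n)}\le\eps^*\le C\sqrt{h/n}$ whenever $nh\le C^{-2}$.
\item[(c)] For each $n\ge1$, Clip-NETD applied to the unclipped $n$-step target has $\eps^*=(4+o(1))\,h$ as $\gamma\to1$.
\end{enumerate}
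\end{theorem}

The proof is in App.~\ref{app:n}. Part (c) says that, for long horizons, clipping the ratios in the emphatic trace gives a smaller safe lag than using no emphasis at all. On entering a region where the policies differ, the clipped emphasis falls. The states being bootstrapped from then receive less weight than the states that bootstrap from them. Table~\ref{tab} collects the results.

\begin{table}[t]
\centering
\begin{tabular}{llcc}
\toprule
Algorithm & Safe lag & $\gamma=0.99$ & $\gamma=0.999$\\
\midrule
TD($\lambda$) with IS, $\lambda<1$ & $r$ & 0.142 & 0.045\\
V-trace, $\lambda=1$ & $8g/(\gamma^2+8g)$ & 0.140 & 0.016\\
Retrace, $\lambda=1$ & $4g/(1+4g)$ & 0.074 & 0.008\\
$Q^\pi(1)$ & $g/\gamma$ & 0.020 & 0.002\\
V-trace, fixed scheme, $n\ge2$ & $\sim4h/s_n$ & -- & --\\
V-trace, mixed scheme & $\Theta(\sqrt{h/n})$ & -- & --\\
Clip-NETD, unclipped target & $\sim4h$ & -- & --\\
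\midrule
V-trace with local emphasis & $2r/(1+r)$ & 0.249 & 0.086\\
Retrace with local emphasis & $r$ & 0.142 & 0.045\\
\bottomrule
\end{tabular}
\caption{Safe lags, with $h=1-\gamma$, $g=1-\gamma^2$ and $r=\sqrt g/\gamma$. Numbers are given where the formula is exact. The last two rows hold for every $\lambda$ and are derived in Sec.~\ref{sec:method}.}
\label{tab}
\end{table}

\section{Proposed Emphatic Method}\label{sec:method}

\subsection{Local emphasis}

In \eqref{eq:critV}, each state asks for $pM$ to lie in an interval. Without emphasis, safety fails if these intervals have no common point. An emphasis that depends only on the current profile can align them. We call such an emphasis \emph{local}. Define
\[
\kappa\doteq\gamma^2m/\nu^2\quad\text{for state values},\qquad \kappa\doteq\gamma^2\E_\mu\rho^2\quad\text{for action values}.
\]
A profile \emph{bootstraps} if $\lambda\nu<1$ or, for action values, if $c\not\equiv\rho$.

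\begin{theorem}\label{thm:local}
For action values assume $c\le\rho$. If every profile has $\kappa<1$, then the emphasis
\begin{equation}\label{eq:M}
M=\frac\nu m-\gamma^2\lambda\quad\text{(state values)},\qquad M=1-\kappa\,\frac c\rho\quad\text{(action values)}
\end{equation}
satisfies the criterion of Theorem~\ref{thm:main} strictly, with $p=1$. If some profile bootstraps and has $\kappa>1$, then no local emphasis is safe.
\end{theorem}

\begin{proof}
For state values, $\kappa<1$ gives $\nu/m>\gamma^2$ and $\gamma^2m<1$. So $M>0$, and at $p=1$ the left side of \eqref{eq:critV} is $-(\nu^2-\gamma^2m)(1-\gamma^2\lambda^2m)/m<0$. For an arbitrary emphasis, put $x=pM$. The left side of \eqref{eq:critV} equals
\[
\gamma^2(1-\lambda\nu-mx/\nu)^2-(1-\kappa)\,x(2\nu-mx).
\]
If \eqref{eq:critV} holds at a profile that bootstraps, then $0<x<2\nu/m$, and hence $\kappa\le1$.

For action values, bootstrapping excludes $p=0$. For $p>0$ put $u=1-pM$. Since $(\rho-c)^2+2(1-u)\rho c=(1-u^2)\rho^2+(c-u\rho)^2$, the second inequality in \eqref{eq:critQ} reads
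\[
\kappa+\gamma^2\,\E_\mu\frac{(c-u\rho)^2}{1-u^2}\le1 .
\]
This forces $\kappa\le1$. With \eqref{eq:M} and $p=1$ we have $u=\kappa c/\rho\in[0,\kappa]$, so the fraction is at most $\rho^2(1-\kappa)/(1+\kappa)$. The left side is then at most $2\kappa/(1+\kappa)<1$.
\end{proof}

The condition $\kappa<1$ does not involve the trace, so with \eqref{eq:M} long traces no longer reduce the safe lag. The tabular fixed point is unchanged. For Retrace with lag $\eps$ we have $\kappa\le\gamma^2(1+\eps^2)$. For V-trace we have $m-\nu^2\le\eps^2/4$ and $\nu\ge1-\eps/2$. All three bounds are attained when $\rho=1\pm\eps$ with equal probability. This gives the last two rows of Table~\ref{tab}.

On-policy, \eqref{eq:M} is $1-\gamma^2\lambda$. Weights tied to $\lambda$ in a similar way are known to stabilize on-policy learning \citep{sutton2016,anand,chelu}. Theorem~\ref{thm:local} gives an off-policy form of this idea and the exact limit of what it can achieve.

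\subsection{Local Emphatic V-trace --- LEVtrace}

Setting $\lambda=0$ at the start of each window and $\lambda=1$ elsewhere turns \eqref{eq:V} into the mixed scheme, as in the WETD algorithm of \citet{jiang}. Where $\kappa>1$, Theorem~\ref{thm:local} shows that a safe method with local emphasis must change its target. We do so by moving the weights toward one, in the spirit of \citet{rowland}. Algo.~\ref{alg} combines these steps. Only $\theta$ passes from one window to the next.

\begin{algorithm}[t]
\caption{LEVtrace, one window.}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $S_0,A_0,R_1,\dots,S_n$, policies $\pi,\mu$, step size $\alpha$, tolerance $r_0\in(0,r)$.
\STATE Set $G_n=0$.
\FOR{$t=n-1,\dots,0$}
\STATE Let $\tau$ and $\sigma$ be the mean and standard deviation of $(1-\rho)_+$ under $\mu(\cdot|S_t)$.
\STATE $\omega=\min\{1,\ r_0/(\sigma+r_0\tau),\ 1/(2\tau)\}$,\quad $\nu=1-\omega\tau$,\quad $m=\nu^2+\omega^2\sigma^2$.
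\STATE $b_t=1-\omega(1-\rho_t)_+$,\quad $M_t=\nu/m-\gamma^2\,\mathbf 1\{t>0\}$.
\STATE $G_t=b_t(\delta_t+\gamma G_{t+1})$.
\ENDFOR
\STATE \textbf{Return:} $\theta+\alpha\sum_{t<n}M_tG_t\nabla_\theta V_\theta(S_t)$.
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:lev}
For all policies and all $n$, LEVtrace has $b_t\in[0,1]$ and $M_t\in[g,2]$. If windows start from $d_\mu$, the conclusions of Prop.~\ref{prop:fp} hold on every MDP, with constants that depend only on $\gamma$ and $r_0$. The learning target is the value function of $\bar\pi=\mu b/\nu$. It is the V-trace target whenever the lag is at most $\min\{1,2r_0/(1+r_0)\}$.
\end{corollary}

\begin{proof}
The choice of $\omega$ gives $\nu\in[1/2,1]$ and $\nu^2\le m\le\min\{\nu,(1+r_0^2)\nu^2\}$. Hence $1\le\nu/m\le2$ and $\kappa\le\gamma^2(1+r_0^2)<1$. The form $J_\xi$ depends only on $(\nu,m,\lambda)$, which lies in a compact set. So Theorem~\ref{thm:local} gives a uniform margin, and $B$ is uniform too. At fixed $\theta$, the update of a window is the sum of the updates \eqref{eq:V} over that window. The proof of Prop.~\ref{prop:fp} uses only stationarity, so it applies to the state paired with an independent, uniformly random position in the window. Finally, lag $\eps$ implies $\sigma,\tau\le\eps/2$, so $\omega=1$ in the stated range.
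\end{proof}

\paragraph{Changing policies}
In an actor-critic agent the policies change during learning. Inequality \eqref{eq:margin} concerns a single step, so it continues to apply.

\begin{proposition}\label{prop:track}
Run \eqref{eq:V} with the LEVtrace weights and $\alpha\le1$, keeping $\theta_t$ in the ball of radius $R_\theta$ by projection. Let rewards and feature norms be at most one in absolute value. Let $\pi_t,\mu_t$ depend on the history up to $S_t$ in any way. Suppose the value function of $\bar\pi_t$ is $\Phi\theta_t^*$, where $\theta_t^*$ is determined by the same history and $\|\theta_t^*\|\le R_\theta$. Put $D_T=\E\sum_{t<T}\|\theta^*_{t+1}-\theta^*_t\|$. Then
\[
\frac1T\sum_{t<T}\E\big(V_{\theta_t}(S_t)-v_{\bar\pi_t}(S_t)\big)^2\le C\Big(\alpha+\frac{1+D_T}{\alpha T}\Big),
\]
where $C$ depends only on $\gamma$, $r_0$ and $R_\theta$.
\end{proposition}

The proof is in App.~\ref{app:track}.

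\section{Diagnostic Example}\label{sec:example}

Two states alternate, whatever the action. Their values are approximated by $\theta$ and $2\theta$, all rewards are zero, and $\gamma=0.99$. The behavior policy is uniform over two actions. The target policy is uniform in the first state and is $(0.6,0.4)$ in the second, where $\nu=0.9$. The key matrix of two-step V-trace in the fixed scheme is
\[
K=\frac12\begin{pmatrix}1-\gamma^2\nu&-\gamma(1-\nu)\\0&\nu(1-\gamma^2)\end{pmatrix},\qquad\text{so}\qquad \Q\big((1,2)\big)=-0.004225 .
\]
Thus V-trace diverges, although the two policies induce the same Markov chain. With unclipped ratios, or with no correction at all, $K=\frac12(1-\gamma^2)I$ and learning is stable.

Each trace in \eqref{eq:netd} has the same mean in both states, so it only rescales $K$. In particular, Clip-NETD on a V-trace target diverges here. So does NEVtrace. \citet{jiang} derived NEVtrace from an approximation to its key matrix, and this example shows that their argument cannot be made exact.

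\section{Discussion}

For per-decision methods, worst-case stability with linear features can be decided from the policies and weights alone. At small lags and long traces, uneven cutting of the trace is a larger threat than distribution shift. A local emphasis removes this threat at the cost of two sums over actions per state.

These results concern policy evaluation in the worst case. They do not conflict with the good performance of clipped emphatic traces on Atari, and we have not tested LEVtrace empirically. At large lags LEVtrace evaluates a policy close to the behavior policy, whereas unclipped emphatic traces keep the target and pay in variance. We have not treated unequal V-trace thresholds, and for the unweighted mixed scheme we have found the safe lag only up to a constant.

\begin{thebibliography}{99}
\bibitem[Anand and Precup(2021)]{anand} N.~Anand and D.~Precup. Preferential temporal difference learning. \emph{ICML}, 2021.
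\bibitem[Baird(1995)]{baird} L.~Baird. Residual algorithms: Reinforcement learning with function approximation. \emph{ICML}, 1995.
\bibitem[Bertsekas and Yu(2009)]{bertsekas} D.~Bertsekas and H.~Yu. Projected equation methods for approximate solution of large linear systems. \emph{J. Comput. Appl. Math.}, 227, 2009.
\bibitem[Chelu et~al.(2022)]{chelu} V.~Chelu, D.~Borsa, D.~Precup and H.~van Hasselt. Selective credit assignment. arXiv preprint, 2022.
\bibitem[Espeholt et~al.(2018)]{espeholt} L.~Espeholt et~al. IMPALA: Scalable distributed deep-RL with importance weighted actor-learner architectures. \emph{ICML}, 2018.
\bibitem[Ghiassian et~al.(2017)]{ghiassian} S.~Ghiassian, B.~Rafiee and R.~Sutton. A first empirical study of emphatic temporal difference learning. arXiv:1705.04185, 2017.
\bibitem[Guan et~al.(2022)]{guan} Z.~Guan, T.~Xu and Y.~Liang. PER-ETD: A polynomially efficient emphatic temporal difference learning method. \emph{ICLR}, 2022.
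\bibitem[Hallak et~al.(2016)]{hallak} A.~Hallak, A.~Tamar, R.~Munos and S.~Mannor. Generalized emphatic temporal difference learning: Bias-variance analysis. \emph{AAAI}, 2016.
\bibitem[Harutyunyan et~al.(2016)]{harutyunyan} A.~Harutyunyan, M.~Bellemare, T.~Stepleton and R.~Munos. Q($\lambda$) with off-policy corrections. \emph{ALT}, 2016.
\bibitem[Jiang et~al.(2021)]{jiang} R.~Jiang, T.~Zahavy, Z.~Xu, A.~White, M.~Hessel, C.~Blundell and H.~van Hasselt. Emphatic algorithms for deep reinforcement learning. \emph{ICML}, 2021.
\bibitem[Kolter(2011)]{kolter} J.~Z. Kolter. The fixed points of off-policy TD. \emph{NeurIPS}, 2011.
\bibitem[Lim and Lee(2025)]{lim} H.-D. Lim and D.~Lee. Analysis of multi-step off-policy methods with linear function approximation. arXiv:2502.08941, 2025.
\bibitem[Munos et~al.(2016)]{munos} R.~Munos, T.~Stepleton, A.~Harutyunyan and M.~Bellemare. Safe and efficient off-policy reinforcement learning. \emph{NeurIPS}, 2016.
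\bibitem[Precup et~al.(2000)]{precup} D.~Precup, R.~Sutton and S.~Singh. Eligibility traces for off-policy policy evaluation. \emph{ICML}, 2000.
\bibitem[Rowland et~al.(2020)]{rowland} M.~Rowland, W.~Dabney and R.~Munos. Adaptive trade-offs in off-policy learning. \emph{AISTATS}, 2020.
\bibitem[Sutton et~al.(2016)]{sutton2016} R.~Sutton, A.~R. Mahmood and M.~White. An emphatic approach to the problem of off-policy temporal-difference learning. \emph{JMLR}, 17, 2016.
\bibitem[Touati et~al.(2018)]{touati} A.~Touati, P.-L. Bacon, D.~Precup and P.~Vincent. Convergent Tree Backup and Retrace with function approximation. \emph{ICML}, 2018.
\bibitem[Willems(1972)]{willems} J.~C. Willems. Dissipative dynamical systems, Part I: General theory. \emph{Arch. Ration. Mech. Anal.}, 45, 1972.
\bibitem[Zhang and Whiteson(2022)]{zhang} S.~Zhang and S.~Whiteson. Truncated emphatic temporal difference methods for prediction and control. \emph{JMLR}, 23, 2022.
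\end{thebibliography}

\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Safe Lag Derivations}\label{app:lag}

We prove Corollary~\ref{cor:lag}. The \emph{on-policy} profile has $\rho\equiv1$. The \emph{extreme} profile has two equally likely actions with $\rho=1\pm\eps$. When they are real, the roots in $pM$ of \eqref{eq:critV} are
\begin{equation}\label{eq:roots}
\frac\nu m-\gamma^2\lambda\ \pm\ \frac1m\sqrt{(\nu^2-\gamma^2m)(1-\gamma^2\lambda^2m)} .
\end{equation}

\subsection{Importance sampling}
Here $\nu=1$ and $m\le1+\eps^2$, with equality for the extreme profile. The left side of \eqref{eq:critV} is nondecreasing in $m$, and it vanishes at $m=\gamma^{-2}$, $p=\gamma^2(1-\lambda)$. So lag $r$ is safe. For $\eps>r$ the extreme profile bootstraps and has $\kappa>1$, so it is unsafe by Theorem~\ref{thm:local}. This proves (a).

\subsection{V-trace}
Let $\tau=1-\nu=\frac12\E_\mu|\rho-1|\le\eps/2$. Since $1-b\in[0,\eps]$, we have $m\le1-(2-\eps)\tau$. The left side of \eqref{eq:critV} is nondecreasing in $m$, and after substituting this bound it is convex in $\tau$. It therefore suffices to check $\tau=0$ and $\tau=\eps/2$. These are the on-policy and extreme profiles. The latter has $\nu=1-\eps/2$ and $m=\nu^2+\eps^2/4$, so $\nu-m=\eps(1-\eps)/2$.

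Let $\lambda=1$. The on-policy profile requires $p\in[0,2g]$. At $p=2g$, the quadratic of the extreme profile equals
\[
\gamma^2\eps^2/4-2g\,\eps(1-\eps).
\]
This is at most zero exactly when $\eps\le\eps_1\doteq8g/(\gamma^2+8g)$, so lag $\eps_1$ is safe. The vertex of the quadratic is at $\nu/m-\gamma^2\ge g+\eps(1-\eps)/2$. At $\eps=\eps_1$ this exceeds $2g$, because $2\gamma>\gamma^2+8g$ for $\gamma\ge0.96$. For $\eps$ slightly above $\eps_1$, the quadratic is therefore positive on all of $[0,2g]$. Larger lags include these profiles, which proves (b).

Now fix $\lambda<1$, and put $\ell=\sqrt{1-\lambda^2}$ and $\eps=2x\sqrt g$ with $x$ fixed. Then $\nu^2-\gamma^2m=g(1-x^2+o(1))$. For $x>1$ the extreme profile has no real roots when $g$ is small. For $x<1$, \eqref{eq:roots} gives two intervals of positive numbers. Up to $o(\sqrt g)$, their centers differ by $x\sqrt g$, and their half-widths are $\ell\sqrt g$ and $\ell\sqrt{g(1-x^2)}$. The threshold for them to meet is $x=\ell(1+\sqrt{1-x^2})$, that is, $x=2\ell/(1+\ell^2)$. This proves (e).

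\subsection{Retrace and $Q^\pi(\lambda)$}
For $c=\min(1,\rho)$, the function $(\rho-c)^2+2p\rho c$ is convex in $\rho$ on $[1-\eps,1]$ and on $[1,1+\eps]$. Its mean is therefore maximized by a mean-one law on $\{1-\eps,1,1+\eps\}$. Any such law is a mixture of the on-policy and extreme laws, so again it suffices to check these two. In \eqref{eq:Q1} the first requires $p\in[0,2g]$, and the second requires
\[
p^2-2p\big(g+\gamma^2\eps(1-\eps)/2\big)+\gamma^2\eps^2/2\le0 .
\]
At $p=2g$ this holds exactly when $\eps\le4g/(1+4g)$. At that lag the vertex exceeds $2g$, because $2\gamma^2>(1+4g)^2$ for $\gamma\ge0.96$. Part (c) follows as (b) did.

For $c=\lambda$, the worst case of \eqref{eq:Q1} is $p^2-2p(1-\gamma^2\lambda)+\gamma^2(\eps^2+(1-\lambda)^2)\le0$. This has a solution exactly when $\gamma^2\eps^2\le g(1-\gamma^2\lambda^2)$, which proves (d).

\section{Stability of $n$-step Targets}\label{app:n}

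We prove Theorem~\ref{thm:n}. Expectations are stationary, and we normalize $\E v_0^2=1$ unless an explicit $v$ is given. Let $W=\rho_0\cdots\rho_{n-1}$. The unclipped update telescopes in conditional expectation, so $\Q(v)=1-\gamma^n\E[v_0Wv_n]$. Since $\E[W^2|S_0]\le(1+\eps^2)^n$, the Cauchy--Schwarz inequality gives $\Q\ge0$ for $\eps\le r$. Averaging over the number of steps covers the mixed scheme.

For V-trace, let $w_i=b_0\cdots b_{i-1}(1-b_i)\in[0,\eps]$. Summation by parts gives the $k$-step form
\begin{equation}\label{eq:Qk}
\Q_k(v)=\E[v_0(v_0-\gamma^kv_k)]+\sum_{i<k}\E\big[w_iv_0(\gamma^kv_k-\gamma^iv_i)\big].
\end{equation}

\subsection{Fixed scheme}
Put $\eps=xh$ with $x$ fixed. Implied constants depend only on $n$ and $x$. Let $\Delta^2=\E(v_0-v_n)^2$ and $\tau_i=1-\nu(S_i)\in[0,\eps/2]$. The first term of \eqref{eq:Qk}, with $k=n$, is $1-\gamma^n+\gamma^n\Delta^2/2$.

In the sum, replace $w_i$ by $1-b_i$ and the powers of $\gamma$ by one, at a cost of $O(h^2)$. Then replace $v_n$ by $v_0$, at a cost of $O(h\Delta)$. Conditioning on the history up to $S_i$ leaves $\sum_{i<n}\E[\tau_iv_0(v_0-v_i)]$. By stationarity, for each $j\in\{0,\dots,n-1\}$ this equals
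\[
\E\Big[\tau_j\sum_{l=j-n+1}^{j}v_l(v_l-v_j)\Big].
\]
Replace $v_l$ by $v_{l+n}$ for $l<0$, again at a cost of $O(h\Delta)$, and average over $j$. With $\mathbf v=(v_0,\dots,v_{n-1})$ and $\boldsymbol\tau=(\tau_0,\dots,\tau_{n-1})$, we obtain
\begin{equation}\label{eq:expand}
\Q_n(v)=nh+\frac{\gamma^n\Delta^2}2+\frac1n\E\big[(\mathbf 1^\top\boldsymbol\tau)\|\mathbf v\|^2-(\boldsymbol\tau^\top\mathbf v)(\mathbf 1^\top\mathbf v)\big]+O(h\Delta+h^2).
\end{equation}
The bracket is linear in $\boldsymbol\tau$, so it is smallest when $\boldsymbol\tau=\frac\eps2\mathbf 1_I$ for some set $I$ of indices. If $|I|=k\ge1$, then
\[
(\mathbf 1_I^\top\mathbf v)(\mathbf 1^\top\mathbf v)\le\tfrac12\big(k+\sqrt{kn}\big)\|\mathbf v\|^2,
\]
with equality for $\mathbf v\propto\mathbf 1_I/\sqrt k+\mathbf 1/\sqrt n$. So the bracket is at least $-\eps ns_n\|\mathbf v\|^2/4$. We have $\E\|\mathbf v\|^2=n$, and the $\Delta^2$ term absorbs $O(h\Delta)$ up to $O(h^2)$. Hence, uniformly over MDPs,
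\[
\Q_n(v)\ge nh\,(1-xs_n/4)-O(h^2).
\]
This proves safety for $x<4/s_n$ and small $h$.

Conversely, take the deterministic $n$-cycle. Give the extreme profile to a set $I$ of $k$ states, where $k$ attains $s_n$, and the on-policy profile to the rest. Let $v$ be the vector above that gives equality. Then $\Delta=0$, and \eqref{eq:expand} gives $\Q_n(v)=nh(1-xs_n/4)+O(h^2)$. This is negative for $x>4/s_n$ and small $h$.

On this cycle the actions are independent given the current state, and any $n$ consecutive steps visit each state once. Each trace in \eqref{eq:netd} therefore has a finite conditional mean that is the same in all states. It is also conditionally independent of future actions. So it multiplies $\Q_n$ by a positive constant. This proves (a).

\subsection{Mixed scheme}
Assume $nh\le1/2$, and let $\Delta_k^2=\E(v_0-\gamma^kv_k)^2$. The first term of \eqref{eq:Qk} equals $(\Delta_k^2+1-\gamma^{2k})/2$. The $i$-th term of the sum is at least $-\eps\Delta_{k-i}$. Since $1-\gamma^{2k}\ge kh$ for $k\le n$,
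\[
\sum_{k=1}^n\Q_k(v)\ \ge\ \sum_{k=1}^n\Big(\frac{\Delta_k^2+kh}2-n\eps\Delta_k\Big)\ \ge\ \frac12\sum_{k=1}^n(kh-n^2\eps^2).
\]
This is positive when $\eps^2\le h/(2n)$.

For the upper bound, take a deterministic cycle on $\{-L,\dots,L\}$ that moves from $j$ to $j+1$. Use the on-policy profile for $j<0$ and the extreme profile for $j\ge0$. Let $a=\sqrt{h/n}$, $v(j)=e^{-a|j|}$ and $\tau=\eps/2$, and assume $n\tau\le1/2$. As $L\to\infty$, $(2L+1)\Q_k$ converges to \eqref{eq:Qk} summed over all starting points $j\in\mathbb Z$. We bound this limit. Let $S=\sum_{j\ge0}v(j)^2$.

We have $\sum_jv(j)^2\le2S$ and $\sum_j(v(j)-v(j+k))^2\le2k^2a^2S$. So the first term of \eqref{eq:Qk} contributes at most $2khS+k^2a^2S\le3nhS$.

Every term of the remaining sum is nonpositive, since $w_i=0$ when $j+i<0$ and $v$ is decreasing on $j\ge0$. Keep only the starting points $j\ge0$. The $i$-th term then has absolute value at least
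\[
\tau(1-\tau)^i\gamma^ie^{-ai}\big(1-e^{-a(k-i)}\big)S\ \ge\ \frac{\tau a(k-i)}{8e}\,S,
\]
because $n\tau\le1/2$, $nh\le1/2$ and $na\le1$. Summing over $i<k$ and averaging over $k\le n$ gives at least $\tau an^2S/(48e)$. This exceeds $3nhS$ when $\eps=800\sqrt{h/n}$. For that $\eps$ our assumptions hold whenever $nh\le800^{-2}$. This proves (b).

\subsection{Clip-NETD}
Put $\eps=xh$ with $x$ fixed, $\beta=\gamma^n$ and $\bar W=\prod_{i<n}\min(1,\rho_i)$. The form is
\[
\Q(v)=\E[F_0v_0(v_0-\beta Wv_n)].
\]
Since $1\le F_0\le1/(1-\beta)$, we have $F_n/F_0\ge1-\beta(1-\bar W)$. Given the history $\mathcal H_0$ up to $S_0$, the variable $W$ has mean one and $1-\bar W$ has mean at most $n\eps/2$. Both $W-1$ and $1-\bar W$ are $O(h)$. Hence
\[
\E\big[\beta^2W^2F_0/F_n\,\big|\,\mathcal H_0\big]\le1-2nh+n\eps/2+O(h^2).
\]
For $x<4$ and small $h$ this is below one. The Cauchy--Schwarz inequality and stationarity then give
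\[
\beta\,\E[F_0v_0Wv_n]\le\big(\E[F_0v_0^2]\,\E[F_nv_n^2]\big)^{1/2}=\E[F_0v_0^2],
\]
so $\Q\ge0$.

For $x>4$, use the cycle of the previous subsection, and let $f_j=\E[F_t|S_t=j]$. In the limit $L\to\infty$ we have $f_j=1/(1-\beta)$ for $j\le0$, and
\[
f_j=1+\beta(1-\eps/2)^{\min(j,n)}f_{j-n}\qquad\text{for }j>0 .
\]
Solving this linear recursion gives $(1-\beta)f_j=G(hj)+O(h)$, uniformly for $hj\in[0,1]$, where
\[
G(t)=\frac{1+(x/2)\,e^{-(1+x/2)t}}{1+x/2}.
\]
Take $v(j)=\psi(hj)$, with $\psi\neq0$ smooth and supported in $(0,1)$. Then $v(j)-\beta v(j+n)=nh(\psi-\psi')(hj)+O(h^2)$. As $h\to0$,
\[
h\sum_jf_jv(j)\big(v(j)-\beta v(j+n)\big)\ \longrightarrow\ \int G\psi(\psi-\psi')\,dt=\int\big(G+\tfrac12G'\big)\psi^2\,dt .
\]
Since $G(0)+\frac12G'(0)=1-x/4<0$, the integral is negative if $\psi$ is supported close enough to zero. So $\Q(v)<0$ for small $h$ and large $L$. This proves (c).

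\section{Changing Policies}\label{app:track}

We prove Prop.~\ref{prop:track}. Below, $C$ depends only on $\gamma$, $r_0$ and $R_\theta$. Let $\mathcal H_t$ be the history up to $S_t$, including the choice of $\pi_t$ and $\mu_t$. Put $x_t=\theta_t-\theta_t^*$, $\phi_t=\phi(S_t)$ and $d_t=\|\theta^*_{t+1}-\theta^*_t\|$. Since $b_t\le1$ and $M_t\le2$, the quantities $\e_t$, $\delta_t$ and $x_t$ are bounded by $C$. The projection is nonexpansive, so $\|x_{t+1}-x_t\|\le C\alpha+d_t$ and
\begin{equation}\label{eq:step}
\|x_{t+1}\|^2\le\|x_t\|^2+2\alpha b_t\delta_t\,x_t^\top\e_t+C(\alpha^2+d_t).
\end{equation}
The Bellman equation of $\bar\pi_t$ gives
\[
\E[b_t\delta_t|\mathcal H_t]=-\E[b_t\,x_t^\top(\phi_t-\gamma\phi_{t+1})|\mathcal H_t].
\]
Let $v_t=x_t^\top\phi_t$, which is $\mathcal H_t$-measurable. Build $e_t$, $z_t$ and $y_t$ from this sequence, with $z_0=0$. The error $\zeta_t=|x_t^\top\e_t-e_t|$ satisfies $\zeta_0=0$ and $\zeta_t\le\gamma\zeta_{t-1}+C\|x_t-x_{t-1}\|$. Also $|x_t^\top\phi_{t+1}-v_{t+1}|\le\|x_{t+1}-x_t\|$. Therefore
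\begin{align*}
\sum_{t<T}\E[b_t\delta_t\,x_t^\top\e_t]
&\le-\sum_{t<T}\E[e_tb_t(v_t-\gamma v_{t+1})]+C(\alpha T+D_T)\\
&\le-\sum_{t<T}\E[v_ty_t]+C(1+\alpha T+D_T).
\end{align*}
By the proof of Corollary~\ref{cor:lev}, \eqref{eq:margin} holds conditionally on $\mathcal H_t$ at every step, with $p=1$ and one margin $\eta$. Summing it gives $\sum_{t<T}\E[v_ty_t]\ge\eta\sum_{t<T}\E v_t^2$. Now sum \eqref{eq:step}, take expectations and use $\alpha\le1$:
\[
2\alpha\eta\sum_{t<T}\E v_t^2\le C(1+\alpha^2T+D_T).
\]
Dividing by $2\alpha\eta T$ completes the proof.

\end{document}
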